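\documentclass[11pt]{amsart}

\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{dsfont}

\numberwithin{equation}{section}

\newcommand{\1}{\mathds{1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathrm{ind}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Total positivity and real zeros for critical points]
{Total positivity and real zeros for the number densities of critical points of isotropic Gaussian random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $f_{m,d}(\nu)$ be the expected number density of critical points of index $m$ and height $\nu$ of a smooth nonconstant isotropic Gaussian random field on $\R^d$.
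We prove that, unless the field is a monochromatic wave, this is a strictly totally positive kernel in $(m,\nu)$, in every dimension.
For such fields the heights are therefore ordered by index in likelihood ratio, and the expected counts in any interval of heights are unimodal in the index.
For $d\ge2$ we also prove that $\sum_m f_{m,d}(\nu)z^m$ has only real zeros at every height if and only if the spectral measure satisfies $\E|k|^4\le(1+2/d)(\E|k|^2)^2$.
This covers the Bargmann--Fock field and the monochromatic wave.
The proofs rest on a tridiagonal differential system whose solutions are sorted by index according to their number of sign changes.
\end{abstract}

\maketitle

\section{Introduction}

Consider a centered isotropic Gaussian random field $X$ on $\R^d$ with $C^2$ sample paths and covariance
\[
 \E[X(x)X(y)]=C\bigl(\tfrac12\Vert x-y\Vert^2\bigr),\qquad C(0)=1.
\]
Throughout, $X$ is nonconstant and regular enough for the Kac--Rice formula to apply (Section \ref{subsec:kac-rice}).
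For an interval $I$, let $N_m(I)$ be the mean number, per unit volume, of critical points $x$ with $X(x)\in I$ at which the Hessian has exactly $m$ negative eigenvalues.
The \emph{expected number densities} $f_{m,d}$ and their generating polynomial are defined by
\[
 N_m(I)=\int_I f_{m,d}(\nu)\,\dd\nu,\qquad
 F_d(\nu;z)=\sum_{m=0}^d f_{m,d}(\nu)z^m .
\]
They depend on $C$ only through
\begin{equation}
\label{parameters}
 \gamma=-C'(0)>0,\qquad
 \sigma=\frac{C''(0)-C'(0)^2}{2C''(0)}\in\Bigl[-\frac1d,\frac12\Bigr).
\end{equation}
The parameter $\sigma$ measures the width of the spectrum.
If $k$ is a wave vector drawn from the spectral measure, then $\sigma\le0$ is equivalent to $\E|k|^4\le(1+2/d)(\E|k|^2)^2$.
The Bargmann--Fock field, $C(r)=e^{-r}$, has $\sigma=0$.
The endpoint $\sigma=-1/d$ is the monochromatic wave, for which $|k|$ is constant.
For every $\sigma$ the alternating sum is the Euler number density,
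\begin{equation}
\label{euler}
 F_d(\nu;-1)=(-1)^d\Bigl(\frac{\gamma}{2\pi}\Bigr)^{d/2}H_d(\nu)\phi(\nu),
\end{equation}
where $\phi$ is the standard Gaussian density and $H_d=(-1)^d\phi^{(d)}/\phi$ is the Hermite polynomial \cite{AT,KMI}.

The individual densities are much harder to handle than (\ref{euler}).
In low dimensions they have long been used in cosmology \cite{BBKS}, and their growth as $d\to\infty$ is a basic quantity in the theory of random landscapes and spin glasses \cite{ABC,BD,Fyodorov}.
Cheng and Schwartzman \cite{CS} represented $f_{m,d}$ as a random matrix average for all $d$ and $\sigma$; see also Aza\"{\i}s and Delmas \cite{AD}.
Recently Kuriki, Matsubara and Iso \cite{KMI} computed $F_d(\nu;z)$ as a pfaffian when $\sigma=0$.
They reached the other values $\sigma>-1/d$ by a Weierstrass transform or its inverse.

These formulas evaluate the $d+1$ curves, but they do not show how the curves are related.
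Do critical points of higher index lie higher?
Does each index take its turn as the most frequent one?
What do the $d$ zeros of (\ref{euler}) say about the individual indices?
In this paper we answer these questions in every dimension, by means of two structure theorems.

The first is Theorem \ref{thm:tp}.
If $\sigma>-1/d$, then
\begin{equation}
\label{tp}
 \det\bigl(f_{m_k,d}(\nu_i)\bigr)_{1\le i,k\le r}>0
 \qquad(\nu_1<\cdots<\nu_r,\ \ 0\le m_1<\cdots<m_r\le d).
\end{equation}
Moreover, the densities obey Descartes' rule of signs: a nontrivial combination $\sum_m\alpha_mf_{m,d}$ has no more real zeros than $(\alpha_m)$ has sign changes.
Thus (\ref{euler}) has the largest possible number of zeros.
Still for $\sigma>-1/d$, we deduce that $f_{m+1,d}/f_{m,d}$ is strictly increasing, that $N_m(I)$ is unimodal in $m$ for every interval $I$, and that the most frequent index runs through $0,1,\ldots,d$ in this order as the height increases (Corollary \ref{cor:shape}).

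The second is Theorem \ref{thm:zeros}.
For $d\ge2$,
\begin{equation}
\label{dichotomy}
 F_d(\nu;\cdot)\text{ has only real zeros for every }\nu
 \quad\Longleftrightarrow\quad \sigma\le0 .
\end{equation}
So $\sigma=0$ is a transition point, although the densities are smooth in $\sigma$ there.
For $-1/d<\sigma\le0$ we find independent random variables $T_1,\ldots,T_d$ such that, for each $\nu$,
\begin{equation}
\label{thresholds}
 \frac{f_{m,d}(\nu)}{F_d(\nu;1)}=\Pr\bigl(\#\{k:T_k\le\nu\}=m\bigr),
\end{equation}
and \emph{the medians of the $T_k$ are exactly the zeros of the Euler number density}.
This gives bounds for each index in terms of $F_d(\nu;\pm1)$ alone (Corollary \ref{cor:lobes}).
All these statements concern expected counts, and (\ref{dichotomy}) and (\ref{thresholds}) concern one height at a time.

Several ingredients have a history when $\sigma=0$, where the relevant random matrix belongs to the Gaussian orthogonal ensemble (GOE).
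Davis \cite{Davis} showed that the marginal densities of the ordered eigenvalues of a multivariate beta matrix solve a common differential equation.
Tridiagonal systems of this kind come from Aomoto's integration by parts \cite{Aomoto}; see Forrester and Rains \cite{FR}.
At $\sigma=0$ our system is the Gaussian form of theirs.
Real zeros of counting polynomials are classical for Hermitian determinantal processes \cite{HKPV}.
For other $\beta$-ensembles they were observed numerically in \cite[Section 3.5]{FK}, and they are studied in the recent preprint \cite{beta}.
The reality of the zeros at $\sigma=0$ follows quickly from a theorem of Purbhoo \cite{Purbhoo}, and we do not claim it as new.
That argument does not extend to $\sigma<0$ (Remark \ref{rem:unstable}).
To our knowledge, (\ref{tp}) is new even for the GOE, and so is (\ref{dichotomy}) for $\sigma\ne0$.
The known multivariate total positivity of order two \cite{KR} is a different property, which concerns the joint density of the eigenvalues.

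The argument has three steps.
We first embed each density in a vector of $d+1$ functions, and show that all these vectors solve one tridiagonal system with positive off-diagonal entries.
By a theorem of Schwarz \cite{Schwarz}, the number of sign changes of a solution cannot increase.
We compute this number at $\pm\infty$, which bounds the number of zeros in $\nu$ from above and yields (\ref{tp}).
Finally, the Weierstrass transform of \cite{KMI} carries a matching lower bound from $\sigma=0$ to $\sigma<0$, and the resulting exact count of zeros in $\nu$ forces the zeros in $z$ to be real.

Section \ref{sec:preliminary} collects the notation and the quoted results.
Section \ref{sec:main} carries out the three steps and ends with an application to multiple comparisons.
Two auxiliary lemmas are proved in the Appendix.

\section{Preliminary}
\label{sec:preliminary}

\subsection{The Kac--Rice formula and GOI matrices}
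\label{subsec:kac-rice}

For $\sigma\ge-1/d$, a Gaussian orthogonally invariant matrix $B\sim\mathtt{GOI}_d(\sigma)$ is a centered Gaussian symmetric matrix with
\[
 \E[b_{ij}b_{kl}]=\tfrac12(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})+\sigma\delta_{ij}\delta_{kl}.
\]
Write $\ind$ for the number of negative eigenvalues, and put
\begin{equation}
\label{gmd}
 g_{m,d}(c;\sigma)=\E\bigl[\,|\det(B-cI_d)|\,\1\{\ind(B-cI_d)=m\}\bigr].
\end{equation}
We assume the regularity conditions of \cite[Theorem 11.2.1]{AT}, in the form used in \cite[Proposition 2.1]{KMI}.
They serve only to guarantee the formula
\begin{equation}
\label{kac-rice}
 f_{m,d}(\nu)=\Bigl(\frac{\gamma}{2\pi}\Bigr)^{d/2}s^{-d}\phi(\nu)\,g_{m,d}(s\nu;\sigma),
 \qquad s=\sqrt{\tfrac12-\sigma}
\end{equation}
(see \cite{CS} and \cite[Section 2.2]{KMI}).

If $\xi\sim\mathcal N(0,1)$ is independent of $B$, then $B+\sqrt\alpha\,\xi I_d\sim\mathtt{GOI}_d(\sigma+\alpha)$.
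The function of $B$ averaged in (\ref{gmd}) is continuous and grows polynomially.
Hence $g_{m,d}(c;\sigma)$ is continuous in $\sigma\in[-1/d,\infty)$.

\subsection{A family of integrals and its Weierstrass transform}
\label{subsec:family}

We shall need two extra parameters.
Let
\[
 d\ge1,\qquad \beta\ge0,\qquad a>0,\qquad \sigma>-1/d.
\]
Let $\one=(1,\ldots,1)^\top$ and $\Sigma=I_d+\sigma\one\one^\top$, and let $\varphi_\sigma$ be the density of $\mathcal N_d(0,\Sigma)$.
Write $\Delta(x)=\prod_{i<l}(x_l-x_i)$.
Let $e_k(x)$ be the elementary symmetric polynomials, with $e_0=1$ and $e_{-1}=e_{d+1}=0$.
Let $O_m\subset\R^d$ be the set of points with $m$ negative and $d-m$ positive coordinates.
For a polynomial $h$ define
\[
 \langle h\rangle_m=\int_{O_m}h(x)W(x;c)\,\dd x,\qquad
 W(x;c)=\frac1K|\Delta(x)|^\beta\prod_{i=1}^d|x_i|^{a-1}\,\varphi_\sigma(x+c\one).
\]
Here $K=\int|\Delta|^\beta\varphi_\sigma\,\dd x$.
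This constant is free of $\sigma$, because $\Delta$ depends only on the projection of $x$ to $\one^\perp$.
Each $\langle h\rangle_m$ is a smooth function of $c$.
We set
\[
 g_m(c;\sigma)=(-1)^m\langle e_d\rangle_m>0,\qquad
 G(c;z;\sigma)=\sum_{m=0}^dg_m(c;\sigma)z^m,
\]
and omit $\sigma$ when it is fixed.
The unordered eigenvalues of $\mathtt{GOI}_d(\sigma)$ have density proportional to $|\Delta|\varphi_\sigma$ \cite[Lemma 2.2]{CS}.
Therefore
\begin{equation}
\label{special}
 g_m=g_{m,d}\qquad\text{when }\beta=a=1.
\end{equation}

The functions $g_m$ grow at most polynomially in $c$.
From $\varphi_{\sigma+\alpha}(y)=\E[\varphi_\sigma(y+\sqrt\alpha\,\xi\one)]$ we obtain the relation
\begin{equation}
\label{weierstrass}
 g_m(c;\sigma+\alpha)=\E[g_m(c+\sqrt\alpha\,\xi;\sigma)]\qquad(\alpha>0),
\end{equation}
on which \cite[Section 3.2]{KMI} is based.
We use it through the following classical fact.
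The argument goes back to Laguerre; see \cite[Part V]{PS}.

\begin{lemma}
\label{lem:laguerre}
Let $h$ be a continuous function of polynomial growth with exactly $n<\infty$ distinct real zeros, and let $\alpha>0$.
Then $c\mapsto\E[h(c+\sqrt\alpha\,\xi)]$ has at most $n$ real zeros, counted with multiplicity.
\end{lemma}

\begin{proof}
Let $y_1,\ldots,y_k$ be the zeros at which $h$ changes sign.
Up to a smooth positive factor, the transform equals $\int h(y)e^{-y^2/(2\alpha)}e^{cy/\alpha}\,\dd y$.
The operator $\prod_i(\alpha\partial_c-y_i)$ multiplies the integrand by $\prod_i(y-y_i)$, and so produces a function without zeros.
By Rolle's theorem, each factor $\alpha\partial_c-y_i=\alpha e^{cy_i/\alpha}\partial_c\,e^{-cy_i/\alpha}$ lowers the number of zeros by at most one.
\end{proof}

\subsection{Sign changes and tridiagonal systems}

For a nonzero real vector $v$, let $S^-(v)$ be the number of sign changes after the zero entries are deleted.
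Let $S^+(v)$ be the largest number of sign changes obtainable by giving signs to the zero entries.

\begin{proposition}[Schwarz \cite{Schwarz}; see also \cite{MS}]
\label{prop:schwarz}
Let $A(c)$, $c\in\R$, be a continuous real tridiagonal matrix whose subdiagonal and superdiagonal entries are positive.
Every nonzero solution of $u'=A(c)u$ satisfies
\[
 S^+(u(c_2))\le S^-(u(c_1))\qquad(c_1<c_2).
\]
\end{proposition}

The reason is that all minors of the transition matrix from $c_1$ to $c_2$ are positive.
We need the following consequence.

\begin{lemma}
\label{lem:count}
Suppose in addition that $A$ is smooth, and write $u=(u_0,\ldots,u_d)^\top$.
The number of zeros of $u_0$ in $(c_-,c_+)$, counted with multiplicity, is at most $S^-(u(c_-))-S^+(u(c_+))$.
\end{lemma}

\begin{proof}
For $j\le d$, the $j$th derivative of $u_0$ is a positive multiple of $u_j$ plus a combination of $u_0,\ldots,u_{j-1}$.
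Since $u(c)\ne0$, a zero $c$ of $u_0$ has multiplicity $r\le d$, and $u_0(c)=\cdots=u_{r-1}(c)=0$.
Giving alternating signs to these entries shows that $S^+(u(c))\ge r+S^-(u(c))$.
For zeros $c_1<\cdots<c_n$ with multiplicities $r_i$, Proposition \ref{prop:schwarz} now gives
\[
 S^-(u(c_-))\ge r_1+S^-(u(c_1))\ge\cdots\ge\sum_ir_i+S^-(u(c_n))\ge\sum_ir_i+S^+(u(c_+)).
 \qedhere
\]
\end{proof}

We also use \emph{Fekete's lemma} \cite[Chapter 2]{Karlin}.
Consider an $r\times n$ matrix with $2\le r\le n$.
Suppose that all minors of order $r-1$ from the first $r-1$ rows are positive, and that all minors of order $r$ from consecutive columns are positive.
Then all minors of order $r$ are positive.

\subsection{Stable polynomials}

A polynomial is called stable if it does not vanish when all its variables lie in the open upper half-plane.

\begin{proposition}[{Purbhoo \cite[Theorem 1.1]{Purbhoo}}]
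\label{prop:purbhoo}
Let $M$ be a real $n\times d$ matrix of rank $d$ whose maximal minors $\det M[J]$ are nonnegative.
Then $\sum_{|J|=d}\det M[J]\prod_{i\in J}\zeta_i$ is stable.
\end{proposition}

\begin{lemma}
\label{lem:goe}
Let $w$ be continuous on $\R$, positive off the origin, and satisfy $\int(1+|x|)^dw(x)\,\dd x<\infty$.
Then all zeros of
\[
 Z_w(z)=\sum_{m=0}^dz^m\int_{O_m}|\Delta(x)|\prod_{i=1}^dw(x_i)\,\dd x
\]
are real and negative.
\end{lemma}

\begin{proof}
Apply Proposition \ref{prop:purbhoo} to the Vandermonde matrix of nonzero nodes $y_1<\cdots<y_n$.
The resulting polynomial is homogeneous, so the upper half-plane can be replaced by any of its rotations about the origin.
If $z\notin(-\infty,0]$, one such half-plane contains both $1$ and $z$.
Take $\zeta_i=w(y_i)$ for $y_i>0$ and $\zeta_i=zw(y_i)$ for $y_i<0$.
This shows that the Riemann sums for $Z_w$ have no zeros outside $(-\infty,0]$.
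By Hurwitz's theorem the same holds for $Z_w$, and $Z_w(0)>0$.
\end{proof}

\section{Main results}
\label{sec:main}

We derive the differential system in Section \ref{subsec:system}, total positivity in Section \ref{subsec:tp}, and the location of the zeros in Section \ref{subsec:zeros}.
Unless values are specified, $d,\beta,a,\sigma$ are as in Section \ref{subsec:family}.
Statements about $f_{m,d}$ and $F_d$ refer to a random field, so that $\beta=a=1$ and $\sigma<1/2$.

\subsection{A tridiagonal differential system}
\label{subsec:system}

For $0\le m\le d$ define the vector $u^{[m]}(c)\in\R^{d+1}$ by
\[
 u^{[m]}_j(c)=(-1)^j\langle e_{d-j}\rangle_m\qquad(0\le j\le d).
\]
Its first component is $u^{[m]}_0=(-1)^mg_m$.

\begin{lemma}
\label{lem:ode}
Each $u^{[m]}$ solves the system
\begin{equation}
\label{ode}
 (1+j\sigma)\,u_j'=(d-j+1)\,u_{j-1}-jc\,u_j+b_j\,u_{j+1}\qquad(0\le j\le d),
\end{equation}
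where $b_j=(j+1)(a+\beta j/2)$ and $u_{-1}=u_{d+1}=0$.
\end{lemma}

\begin{proof}
Put $k=d-j$ and $T=(e_1(x)+dc)/(1+d\sigma)$.
Since $\Sigma^{-1}=I_d-\frac{\sigma}{1+d\sigma}\one\one^\top$,
\[
 \partial_c\log\varphi_\sigma(x+c\one)=-T,\qquad
 \partial_{i}\log\varphi_\sigma(x+c\one)=-(x_i+c-\sigma T),
\]
where $\partial_i=\partial/\partial x_i$.
In particular $\langle e_k\rangle_m'=-\langle Te_k\rangle_m$.

Let $v_i=x_i\partial_ie_k$.
Then $(v_i-v_l)/(x_i-x_l)$ is $e_{k-1}$ evaluated on the variables other than $x_i,x_l$.
Counting monomials gives
\begin{gather*}
 \sum_iv_i=ke_k,\qquad \sum_ix_iv_i=e_1e_k-(k+1)e_{k+1},\\
 \sum_i\partial_iv_i=\sum_i\frac{v_i}{x_i}=(j+1)e_{k-1},\qquad
 \sum_{i<l}\frac{v_i-v_l}{x_i-x_l}=\binom{j+1}{2}e_{k-1}.
\end{gather*}
Using also $e_1=(1+d\sigma)T-dc$, we find
\begin{align*}
 \frac1W\sum_i\partial_i(v_iW)
 &=b_je_{k-1}-e_1e_k+(k+1)e_{k+1}-k(c-\sigma T)e_k\\
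 &=b_je_{k-1}+(k+1)e_{k+1}+jc\,e_k-(1+j\sigma)Te_k .
\end{align*}
As a function of $x_i$, the product $v_iW$ is absolutely continuous.
It vanishes at infinity, and also at $x_i=0$ because $a>0$.
Its derivative is integrable on $\R^d$.
Hence $\partial_i(v_iW)$ has integral zero over each orthant, and
\[
 0=b_j\langle e_{k-1}\rangle_m+(k+1)\langle e_{k+1}\rangle_m+jc\langle e_k\rangle_m+(1+j\sigma)\langle e_k\rangle_m'.
\]
Multiplication by $(-1)^j$ gives (\ref{ode}).
\end{proof}

The system does not involve $m$.
The condition $\sigma>-1/d$ says precisely that all factors $1+j\sigma$ are positive, so Proposition \ref{prop:schwarz} and Lemma \ref{lem:count} apply.
The index is visible in the behavior at infinity.
Put
\[
 \kappa_m=\frac{m}{1+m\sigma},\qquad\text{so that}\quad 0=\kappa_0<\kappa_1<\cdots<\kappa_d .
\]

\begin{lemma}
\label{lem:tails}
There are constants $C_{jm}>0$ and $n_{jm}\in\R$ such that
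\[
 u^{[m]}_j(c)\sim(-1)^{\max(j,m)}\,C_{jm}\,|c|^{n_{jm}}e^{-\kappa_mc^2/2}\qquad(c\to-\infty).
\]
\end{lemma}

The proof is in Appendix \ref{subsec:tails}.
The behavior at $+\infty$ follows from the substitution $x\mapsto-x$, which gives
\begin{equation}
\label{reflection}
 u^{[m]}_j(c)=(-1)^{d-j}u^{[d-m]}_j(-c),\qquad g_m(c)=g_{d-m}(-c).
\end{equation}
In particular,
\begin{equation}
\label{ratios}
 \lim_{c\to-\infty}\frac{g_l(c)}{g_m(c)}=0,\qquad
 \lim_{c\to+\infty}\frac{g_l(c)}{g_m(c)}=\infty\qquad(m<l).
\end{equation}

\begin{theorem}
\label{thm:system}
Let $\beta\ge0$, $a>0$ and $\sigma>-1/d$.
\begin{enumerate}
\item[(i)] The vectors $u^{[0]},\ldots,u^{[d]}$ form a basis of solutions of (\ref{ode}).
\item[(ii)] A nonzero solution satisfies $S^-(u(c))=d-m$ for all $c\in\R$ if and only if it is a multiple of $u^{[m]}$.
\item[(iii)] A nontrivial real combination of $g_p,g_{p+1},\ldots,g_q$ has at most $q-p$ real zeros, counted with multiplicity.
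\end{enumerate}
\end{theorem}

\begin{proof}
Let $u=\sum_{m=p}^q\alpha_mu^{[m]}$ with $\alpha_p\alpha_q\ne0$.
The $\kappa_m$ increase strictly, so Lemma \ref{lem:tails} gives $u_j\sim\alpha_pu^{[p]}_j$ as $c\to-\infty$, for every $j$.
Thus, near $-\infty$, the vector $u(c)$ has nonzero entries and exactly $d-p$ sign changes.
In particular $u\ne0$, which proves (i).

In the same way, (\ref{reflection}) gives $u_j(c)\sim\alpha_q(-1)^{d-j}u^{[d-q]}_j(-c)$ as $c\to+\infty$.
For large $c$ the vector $u^{[d-q]}(-c)$ has nonzero entries and $q$ sign changes.
The alternating factor turns these into $d-q$ sign changes of $u(c)$.

By Lemma \ref{lem:count}, the function $u_0=\sum_m(-1)^m\alpha_mg_m$ has at most $(d-p)-(d-q)$ zeros.
This proves (iii).
By Proposition \ref{prop:schwarz}, $S^-(u(c))$ is nonincreasing in $c$.
It is therefore identically $d-m$ exactly when $p=q=m$, which proves (ii).
\end{proof}

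Decompositions of a solution space by the number of sign changes are known in dynamical systems as Floquet bundles \cite{FGW}.
Theorem \ref{thm:system} identifies this decomposition with the decomposition by Morse index.

\begin{remark}
\label{rem:determine}
For a random field with $\sigma>-1/d$, the theorem characterizes all the densities without any integral.
A solution of (\ref{ode}) is determined by its first component.
By (\ref{euler}) and (\ref{kac-rice}), the first component of $\sum_mu^{[m]}$ is $(-s)^dH_d(c/s)$.
Split this polynomial solution along the $d+1$ lines singled out by (ii).
The first components of the pieces are then the functions $(-1)^mg_{m,d}$.
\end{remark}

\subsection{Total positivity}
\label{subsec:tp}

Let $g[c_1,\ldots,c_i]$ denote the divided difference of a smooth function $g$.
Repeated nodes are allowed, and the divided difference is continuous in the nodes.

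\begin{theorem}
\label{thm:tp}
Let $\beta\ge0$, $a>0$ and $\sigma>-1/d$.
For all $0\le m_1<\cdots<m_r\le d$ and all real $c_1,\ldots,c_r$,
\begin{equation}
\label{etp}
 \det\bigl(g_{m_k}[c_1,\ldots,c_i]\bigr)_{1\le i,k\le r}>0.
\end{equation}
For every nonzero $\alpha\in\R^{d+1}$, the function $\sum_m\alpha_mg_m$ has at most $S^-(\alpha)$ real zeros, counted with multiplicity.

In particular, for a random field with $\sigma>-1/d$, the inequalities (\ref{tp}) hold, and $\sum_m\alpha_mf_{m,d}$ has at most $S^-(\alpha)$ real zeros, counted with multiplicity.
\end{theorem}

\begin{proof}
For distinct nodes, the left-hand side of (\ref{etp}) equals
\begin{equation}
\label{quotient}
 \det\bigl(g_{m_k}(c_i)\bigr)\Big/\prod_{i<l}(c_l-c_i).
\end{equation}
We prove (\ref{etp}) by induction on $r$.
For $r=1$ it says that $g_m>0$.

Let $r\ge2$, and consider first consecutive indices $p,\ldots,p+r-1$.
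Suppose that the determinant vanishes.
Then some nontrivial combination $h$ of $g_p,\ldots,g_{p+r-1}$ satisfies $h[c_1,\ldots,c_i]=0$ for all $i\le r$.
By Newton's interpolation formula, $h$ has $r$ zeros counted with multiplicity.
This contradicts Theorem \ref{thm:system}(iii).
Hence the determinant has one sign on all of $\R^r$.

To find this sign, fix $c_2<\cdots<c_r$.
Divide the first row of the numerator of (\ref{quotient}) by $g_p(c_1)$, and let $c_1\to-\infty$.
By (\ref{ratios}) that row tends to $(1,0,\ldots,0)$.
The determinant tends to that of $g_{p+1},\ldots,g_{p+r-1}$ at $c_2,\ldots,c_r$, which is positive by induction.
This proves (\ref{etp}) for consecutive indices.
Fekete's lemma, applied to the $r\times(d+1)$ matrix $(g_m[c_1,\ldots,c_i])$, gives the general case.

Now let $n=S^-(\alpha)$.
Cut $\{0,\ldots,d\}$ into $n+1$ consecutive blocks on each of which $\alpha$ is not identically zero and does not change sign.
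Then $\sum_m\alpha_mg_m=\pm\sum_{k=0}^n(-1)^kh_k$, where $h_k$ is the sum of $|\alpha_m|g_m$ over block $k$.
By multilinearity, (\ref{etp}) holds for $h_0,\ldots,h_n$ as well.
So no nontrivial combination of them has $n+1$ zeros.

The last assertion follows from (\ref{kac-rice}), (\ref{special}) and (\ref{quotient}).
\end{proof}

Call a sequence $(y_m)_{0\le m\le d}$ \emph{strictly unimodal} if $y_m>\min(y_{m-1},y_{m+1})$ for $0<m<d$.
Such a sequence increases strictly, attains its maximum at one index or at two adjacent indices, and then decreases strictly.

\begin{corollary}
\label{cor:shape}
Consider a random field with $\sigma>-1/d$.
\begin{enumerate}
\item[(i)] For $m<l$, the ratio $f_{l,d}/f_{m,d}$ has positive derivative and maps $\R$ onto $(0,\infty)$.
Thus any two densities cross exactly once, and the height distributions increase with the index in the likelihood ratio order.
\item[(ii)] For every $\nu$, and every interval $I$ of positive or infinite length, the sequences $f_{m,d}(\nu)$ and $N_m(I)$ are strictly unimodal in $m$.
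In particular,
\[
 N_0(\R)<N_1(\R)<\cdots<N_{\lfloor d/2\rfloor}(\R).
\]
\item[(iii)] Let $\nu_m$ be the point where $f_{m-1,d}=f_{m,d}$, and put $\nu_0=-\infty$, $\nu_{d+1}=\infty$.
Then $\nu_1<\cdots<\nu_d$, and $m$ is the unique most frequent index at each height in $(\nu_m,\nu_{m+1})$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Use (\ref{etp}) with $r=2$ and $c_1=c_2$, together with (\ref{ratios}).

(ii) We first find a weight against which all the $g_m$ have the same integral.
Let $\phi_v$ be the density of $\mathcal N(0,v)$.
By (\ref{weierstrass}),
\[
 \int g_m(c;\sigma)\phi_{1-\sigma}(c)\,\dd c=g_m(0;1)=\int g_m(c;0)\phi(c)\,\dd c .
\]
As in \cite{ABC,Fyodorov}, substitute $\lambda_0=c$ and $\lambda_i=x_i+c$ on the right.
We obtain the integral of the symmetric function $K^{-1}|\Delta(\lambda_0,\ldots,\lambda_d)|\prod_{i=0}^d\phi(\lambda_i)$ over the set where $\lambda_0$ is the $(m+1)$th smallest coordinate.
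This does not depend on $m$.
Hence a positive multiple $\omega$ of $\phi_{1-\sigma}$ satisfies $\int g_m\omega\,\dd c=1$ for all $m$.

Fix $0<m<d$ and $c_1\le c_2$.
Let $h(c)$ be the determinant with rows $(g_k(c_1))$, $(g_k[c_1,c_2])$ and $(g_k(c))$, where $k=m-1,m,m+1$.
Expansion along the last row and (\ref{etp}) give
\[
 h=A_-g_{m-1}-A_0g_m+A_+g_{m+1},\qquad A_-,A_0,A_+>0.
\]
By Newton's formula and (\ref{etp}), $h(c)$ has the sign of $(c-c_1)(c-c_2)$.

Take first $c_1=c_2=s\nu$.
Then $\int h\omega\,\dd c>0$, that is, $A_-+A_+>A_0$.
Together with $h(c_1)=0$, this gives $g_m(c_1)>\min(g_{m-1}(c_1),g_{m+1}(c_1))$.

For an interval $I$, formula (\ref{kac-rice}) gives $N_k(I)=\int\psi g_k\omega\,\dd c$ for all $k$, where $\psi$ is a positive multiple of
\[
 \1\{c/s\in I\}\exp\Bigl(-\frac{c^2}{2}\Bigl(\frac1{1/2-\sigma}-\frac1{1-\sigma}\Bigr)\Bigr).
\]
The set $\{\psi>N_m(I)\}$ is a bounded interval.
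It has positive length because $\int(\psi-N_m(I))g_m\omega\,\dd c=0$.
Let $c_1<c_2$ be its endpoints.
Then
\[
 0>\int(\psi-N_m(I))\,h\,\omega\,\dd c
 =A_-\bigl(N_{m-1}(I)-N_m(I)\bigr)+A_+\bigl(N_{m+1}(I)-N_m(I)\bigr).
\]
This proves strict unimodality.
The claim for $I=\R$ follows from the symmetry $N_m(\R)=N_{d-m}(\R)$.

(iii) For $0<m<d$, part (ii) gives $f_{m+1,d}(\nu_m)<f_{m,d}(\nu_m)$.
By (i), $\nu_m<\nu_{m+1}$, and the remaining claim also follows from (i).
\end{proof}

\begin{remark}
For the monochromatic wave, continuity in $\sigma$ gives (\ref{tp}) with $\ge$ in place of $>$.
Strict positivity fails there, since this field has no local minima at positive heights.
\end{remark}

\begin{remark}
Take $\sigma=0$ and $a=\beta>0$.
Then $g_m(c)\phi(c)$ is proportional to the density of the $(m+1)$th smallest point of the Gaussian $\beta$-ensemble of size $d+1$.
So the marginal densities of the ordered eigenvalues form a strictly totally positive kernel for the GOE, the GUE, and every Gaussian $\beta$-ensemble.
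\end{remark}

\subsection{Zeros of the generating polynomial}
\label{subsec:zeros}

The next lemma converts zeros in $c$ into zeros in $z$.
It depends on the upper bound of Theorem \ref{thm:system}(iii), which prevents the zero curves from folding.

\begin{lemma}
\label{lem:exchange}
Fix $\sigma>-1/d$.
Suppose that for every $z<0$ the function $G(\cdot;z;\sigma)$ has at least $d$ distinct real zeros.
Then for every $c$ the polynomial $G(c;\cdot;\sigma)$ has $d$ distinct negative zeros $z_1(c)>\cdots>z_d(c)$.
Each $z_k$ is an increasing homeomorphism of $\R$ onto $(-\infty,0)$.
\end{lemma}

\begin{proof}
By Theorem \ref{thm:system}(iii), $G(\cdot;z;\sigma)$ has exactly $d$ zeros $c_1(z)<\cdots<c_d(z)$, and they are simple.
By the implicit function theorem they are continuous in $z<0$.

By (\ref{ratios}), every $g_m/g_0$ is bounded on each half-line $(-\infty,M]$.
So $G(\cdot;z;\sigma)$ has no zero there when $|z|$ is small, and $c_1(z)\to+\infty$ as $z\uparrow0$.
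Similarly, every $g_m/g_d$ is bounded on $[-M,\infty)$, so $c_d(z)\to-\infty$ as $z\to-\infty$.
Thus each $c_k$ maps $(-\infty,0)$ onto $\R$.

For given $c$, the $d$ sets $\{z<0:c_k(z)=c\}$ are nonempty and disjoint.
They consist of zeros of a polynomial of degree $d$, so each is a single point $z_k(c)$.
Hence $c_k$ is a continuous bijection, necessarily increasing, with inverse $z_k$.
The order of the $z_k$ follows from that of the $c_k$.
\end{proof}

\begin{lemma}
\label{lem:transfer}
Suppose that for every $z<0$ the function $G(\cdot;z;0)$ has at least $d$ real zeros, counted with multiplicity.
Then the conclusion of Lemma \ref{lem:exchange} holds for every $\sigma\in(-1/d,0)$.
\end{lemma}

\begin{proof}
By Theorem \ref{thm:system}(iii), $G(\cdot;z;\sigma)$ has finitely many zeros.
By (\ref{weierstrass}) with $\alpha=-\sigma$, its Weierstrass transform is $G(\cdot;z;0)$.
Lemma \ref{lem:laguerre} then shows that $G(\cdot;z;\sigma)$ has at least $d$ distinct zeros.
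\end{proof}

The starting point at $\sigma=0$ is Lemma \ref{lem:goe}, sharpened as follows.
The proof is in Appendix \ref{subsec:simple}.

\begin{lemma}
\label{lem:simple}
Let $\beta=a=1$.
For every $c$, the zeros of $G(c;\cdot;0)$ are real, negative and simple.
\end{lemma}

Let $\theta_1<\cdots<\theta_d$ be the zeros of $H_d$, and put $\theta_0=-\infty$, $\theta_{d+1}=\infty$.

\begin{theorem}
\label{thm:zeros}
Consider a random field on $\R^d$ with $d\ge2$.
\begin{enumerate}
\item[(i)] If $-1/d<\sigma\le0$, then
\begin{equation}
\label{product}
 F_d(\nu;z)=F_d(\nu;1)\prod_{k=1}^d\bigl(1-p_k(\nu)+p_k(\nu)z\bigr),
\end{equation}
where $1>p_1(\nu)>\cdots>p_d(\nu)>0$.
Each $p_k$ is a continuous, strictly increasing distribution function, and $p_k(\theta_k)=1/2$.
\item[(ii)] If $\sigma=-1/d$, then $F_d(\nu;\cdot)$ has only real zeros, for every $\nu$.
\item[(iii)] If $\sigma>0$ and $|\nu|$ is large enough, then $F_d(\nu;\cdot)$ has at most one real zero, counted with multiplicity.
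\end{enumerate}
\end{theorem}

\begin{proof}
(i) Consider first $\sigma=0$.
By Lemma \ref{lem:simple}, the zeros of $G(c;\cdot;0)$ are $d$ continuous negative functions of $c$ that never meet.
By (\ref{ratios}), $G/g_0\to1$ as $c\to-\infty$ and $G/g_d\to z^d$ as $c\to+\infty$, coefficientwise.
So each of these functions tends to $-\infty$ at $-\infty$ and to $0$ at $+\infty$.
Each therefore takes any given value $z<0$, and they do so at different points $c$.
This verifies the hypotheses of Lemma \ref{lem:exchange} at $\sigma=0$ and of Lemma \ref{lem:transfer}.

The conclusion of Lemma \ref{lem:exchange} thus holds for all $\sigma\in(-1/d,0]$.
Put $p_k(\nu)=1/(1-z_k(s\nu))$.
Then (\ref{product}) follows from (\ref{kac-rice}), and the $p_k$ are ordered, continuous and strictly increasing from $0$ to $1$.
The points at which $p_1,\ldots,p_d$ equal $1/2$ form a strictly increasing sequence of zeros of $F_d(\cdot;-1)$.
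By (\ref{euler}) they are $\theta_1,\ldots,\theta_d$.

(ii) For $d\ge2$ and $B\sim\mathtt{GOI}_d(-1/d)$, the matrix $B-cI_d$ is almost surely invertible.
So $F_d(\nu;\cdot)$ is not the zero polynomial.
Let $\sigma\downarrow-1/d$ in (i) and apply Hurwitz's theorem.

(iii) For $\sigma>0$ we have $\kappa_m>m\kappa_d/d$ whenever $0<m<d$.
Put $R(c)=(g_0(c)/g_d(c))^{1/d}$.
By Lemma \ref{lem:tails}, $g_mR^m/g_0\to0$ for these $m$ as $c\to-\infty$.
Hence
\[
 G(c;R(c)z;\sigma)/g_0(c)\longrightarrow1+z^d .
\]
The limit has simple zeros, at most one of which is real.
This proves the claim as $\nu\to-\infty$.
The case $\nu\to+\infty$ follows from (\ref{reflection}).
\end{proof}

Theorem \ref{thm:zeros} contains (\ref{dichotomy}).
Taking independent $T_k$ with distribution functions $p_k$ gives (\ref{thresholds}).
The next corollary makes precise the sense in which the $m$th lobe of the Euler number density belongs to the index $m$.

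\begin{corollary}
\label{cor:lobes}
Let $d\ge2$, $-1/d\le\sigma\le0$ and $\theta_m<\nu<\theta_{m+1}$.
Put $L=\frac12\log\bigl(F_d(\nu;1)/|F_d(\nu;-1)|\bigr)$.
Then
\[
 f_{m,d}(\nu)\ge\sqrt{F_d(\nu;1)\,|F_d(\nu;-1)|},
 \qquad
 \sum_{l:\,|l-m|\ge r}\frac{f_{l,d}(\nu)}{F_d(\nu;1)}\le\frac{L^r}{r!}\quad(r=1,2,\ldots).
\]
\end{corollary}

\begin{proof}
By continuity we may assume $\sigma>-1/d$.
We have $p_k(\nu)>1/2$ for $k\le m$ and $p_k(\nu)<1/2$ for $k>m$.
Call $k$ exceptional if $\1\{T_k\le\nu\}\ne\1\{k\le m\}$.
These events are independent, with probabilities $q_k=\min(p_k(\nu),1-p_k(\nu))$.
The count in (\ref{thresholds}) differs from $m$ by at most the number of exceptional $k$.

Setting $z=-1$ in (\ref{product}) gives $\prod_k(1-2q_k)=e^{-2L}$, and so $\sum_kq_k\le L$.
The probability that no $k$ is exceptional is $\prod_k(1-q_k)\ge\prod_k\sqrt{1-2q_k}=e^{-L}$.
The probability that at least $r$ are exceptional is at most $e_r(q_1,\ldots,q_d)\le L^r/r!$.
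\end{proof}

At $\sigma=0$, the total density $F_d(\nu;1)$ has an explicit expression in Hermite polynomials \cite{Fyodorov,KMI}, so both bounds are explicit.

\begin{remark}
\label{rem:unstable}
The multivariate stability behind Lemma \ref{lem:goe} is false for $\sigma<0$, already when $d=2$.
Up to one-variable factors, the eigenvalue density is then $k(x,y)=|x-y|e^{b(x-y)^2}$ with $b>0$.
On four nodes, stability of $\sum_{i<l}k_{il}\zeta_i\zeta_l$ requires the square roots of $k_{12}k_{34}$, $k_{13}k_{24}$ and $k_{14}k_{23}$ to satisfy the triangle inequalities \cite[Example 2.2]{Purbhoo}.
For the nodes $t,2t,3t,4t$ these products have exponential factors $e^{2bt^2}$, $e^{8bt^2}$ and $e^{10bt^2}$.
So the requirement fails for large $t$.
\end{remark}

\begin{remark}
Consider an isotropic field on the sphere $S^d$ with covariance $Q(\langle x,y\rangle)$, where $Q(1)=1$ and $Q''(1)>0$.
Its densities are proportional to $\phi(\nu)g_{m,d}(b\nu;\sigma)$ with $b>0$ and $\sigma=(Q''(1)+Q'(1)-Q'(1)^2)/(2Q''(1))$ \cite{CS}.
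Hence (\ref{tp}) holds when $\sigma>-1/d$, and (\ref{dichotomy}) holds when $d\ge2$, by the same proofs.
For a mixed $p$-spin model $Q(t)=\sum_p\pi_pt^p$, the numerator of $\sigma$ is the variance of $p$ under $(\pi_p)$.
For $d\ge2$, the zeros are therefore real at every energy exactly when the model is pure.
\end{remark}

\subsection{The equations for $d=1,2,3$}

Let $\beta=a=1$ and $D_j=(1+j\sigma)\frac{\dd}{\dd c}+jc$.
Eliminating $u_1,\ldots,u_d$ from (\ref{ode}) shows that $g_{0,d},\ldots,g_{d,d}$ form a basis of solutions of $P_{d+1}g=0$, where
\[
 P_{-1}=0,\qquad P_0=1,\qquad P_{j+1}=D_jP_j-(d-j+1)\binom{j+1}{2}P_{j-1}.
\]
The first three operators are
\begin{align*}
 d=1:\quad&D_1D_0-1,\\
 d=2:\quad&D_2(D_1D_0-2)-3D_0,\\
 d=3:\quad&(D_3D_2-6)(D_1D_0-3)-6D_3D_0 .
\end{align*}
For example, the saddle points in the plane correspond to the solution
\[
 u^{[1]}(c)=\frac{e^{-c^2/(2+2\sigma)}}{\sqrt{2+2\sigma}}\Bigl(-1,\ \frac{c}{1+\sigma},\ 1\Bigr)^{\top}.
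\]
It has exactly one sign change for every $c$.
Its first component agrees with the saddle density in \cite[Appendix A.3]{KMI}.

\subsection{Exceedances in Dunnett's model}

Let $(Y_1,\ldots,Y_d)\sim\mathcal N_d(0,I_d+\rho\one\one^\top)$ be equicorrelated test statistics, and let $V=\#\{i:Y_i>c\}$ be the number of rejections.
The probability $\Pr(V=0)$ is computed for $-1/d<\rho<0$ in \cite[Section 3.4]{KMI}.
The case $\beta=0$ of our argument describes the whole distribution of $V$.

\begin{theorem}
\label{thm:dunnett}
Let $d\ge2$, $\rho\ge-1/d$ and $c\in\R$.
Then $V$ is distributed as a sum of $d$ independent, possibly degenerate, Bernoulli variables if and only if $\rho\le0$.
\end{theorem}

\begin{proof}
The case $\rho=0$ is clear.
Take $\beta=0$ and $a>0$.
Then
\[
 G(c;z;0)=\bigl(A_+(c)+zA_-(c)\bigr)^d,\qquad A_\pm(c)=\int_{\pm x>0}|x|^a\phi(x+c)\,\dd x .
\]
The ratio $A_-/A_+$ takes every positive value.
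So for each $z<0$, the function $G(\cdot;z;0)$ has a zero of multiplicity at least $d$.
By Lemma \ref{lem:transfer}, for $-1/d<\rho<0$ the polynomial
\[
 G(c;z;\rho)=\E\Bigl[z^{d-V}\prod_i|Y_i-c|^a\Bigr]
\]
has only real zeros.
Letting $a\downarrow0$ gives the same property for $\E[z^{d-V}]$.
Letting $\rho\downarrow-1/d$ includes the endpoint, where each $Y_i$ still has a density.
Factoring this polynomial yields the Bernoulli variables.

Now let $\rho>0$ and $p=\Pr(Y_1>c)$.
Given the common Gaussian factor, $V$ is binomial with a nonconstant success probability, so its variance exceeds $dp(1-p)$.
A sum of $d$ independent Bernoulli variables with mean $dp$ has variance at most $dp(1-p)$.
\end{proof}

By Hoeffding's comparison theorem \cite{Hoeffding}, it follows that for $\rho\le0$ and every integer $k\ge dp$, the probability $\Pr(V>k)$ is at most the corresponding tail of the binomial distribution with parameters $(d,p)$.

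\appendix

\section{}

\subsection{Proof of Lemma \ref{lem:tails}}
\label{subsec:tails}

Put $t=-c$, $n=d-m$, $k=d-j$ and $\tau=t/(1+m\sigma)$, and assume $\tau\ge1$.
By symmetry, $\langle e_k\rangle_m$ is $\binom dm$ times the integral over the orthant in which the first $m$ coordinates are negative.
Let $x^*=(0,\ldots,0,\tau,\ldots,\tau)^\top$, with $m$ zeros.
Multiplication by $\Sigma$ verifies that
\[
 \Sigma^{-1}(x^*-t\one)=-\tau\,(1,\ldots,1,0,\ldots,0)^\top,
\]
with $m$ ones.
Consequently $(x^*-t\one)^\top\Sigma^{-1}(x^*-t\one)=m\tau t=\kappa_mt^2$.

Substitute $x=x^*+(-y'/\tau,\,y'')$, where $y'\in(0,\infty)^m$ and $y''\in(-\tau,\infty)^n$.
The Gaussian factor becomes
\[
 \varphi_\sigma(x-t\one)=e^{-\kappa_mt^2/2}\,e^{-\sum_iy'_i}\,\varphi_\sigma(-y'/\tau,\,y'').
\]
Up to a power of $\tau$, the factor $|\Delta(x)|^\beta\prod_i|x_i|^{a-1}$ becomes
\[
 |\Delta(y')\Delta(y'')|^\beta\prod_i(y'_i)^{a-1}
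 \prod_{i,l}\Bigl(1+\frac{y''_l}{\tau}+\frac{y'_i}{\tau^2}\Bigr)^{\beta}
 \prod_l\Bigl(1+\frac{y''_l}{\tau}\Bigr)^{a-1}.
\]
Finally,
\[
 e_k(x)=\sum_i(-1)^i\tau^{k-2i}\,e_i(y')\,e_{k-i}(\one+y''/\tau).
\]
The smallest index that contributes is $i_0=\max(k-n,0)=\max(m-j,0)$.
Thus $\tau^{2i_0-k}e_k(x)$ is bounded by a fixed polynomial in $|y'|+|y''|$, and it converges to $(-1)^{i_0}\binom{n}{k-i_0}e_{i_0}(y')$ as $\tau\to\infty$.

Since $\Sigma$ is positive definite, $\varphi_\sigma(-y'/\tau,y'')\le Me^{-\epsilon|y''|^2}$ for some $M,\epsilon>0$.
The function $(1+y/\tau)^{a-1}$ has integral $O(\tau)$ over $(-\tau,-\tau/2)$.
Hence, after the powers of $\tau$ and the factor $e^{-\kappa_mt^2/2}$ are removed, the region where some $y''_l<-\tau/2$ contributes $O(\tau^de^{-\epsilon\tau^2/8})$.
On the remaining region dominated convergence applies.
The limit is $(-1)^{i_0}$ times a positive multiple of
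\[
 \int_{(0,\infty)^m}e_{i_0}(y')|\Delta(y')|^\beta\prod_i(y'_i)^{a-1}e^{-y'_i}\,\dd y'
 \int_{\R^n}|\Delta(y'')|^\beta\varphi_\sigma(0,y'')\,\dd y'' ,
\]
which is finite and positive.
Since $u^{[m]}_j=(-1)^j\langle e_k\rangle_m$ and $j+i_0=\max(j,m)$, the lemma follows.
\qed

\subsection{Proof of Lemma \ref{lem:simple}}
\label{subsec:simple}

Fix $c$ and put $w(x)=|x|\phi(x+c)$.
Then $G(c;z;0)=Z_w(z)/K$, so the zeros are real and negative by Lemma \ref{lem:goe}.
Suppose that $z_0$ is a zero of multiplicity $r\ge2$.
In particular $d\ge2$.
With the sets $O_m$ now taken in $\R^{d-1}$, define
\[
 \Psi(y)=\sum_{m=0}^{d-1}z_0^m\int_{O_m}|\Delta(x)|\prod_{i=1}^{d-1}\bigl(|y-x_i|\,w(x_i)\bigr)\,\dd x .
\]

Let $v$ be a real continuous function with compact support in $(0,\infty)$.
For small $\varepsilon$ of either sign, Lemma \ref{lem:goe} applies to $w+\varepsilon v$.
As $\varepsilon\to0^\pm$,
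\[
 |\varepsilon|^{-1}Z_{w+\varepsilon v}\bigl(z_0+|\varepsilon|^{1/r}\zeta\bigr)
 \longrightarrow\frac{Z_w^{(r)}(z_0)}{r!}\,\zeta^r\pm d\int v(y)\Psi(y)\,\dd y,
\]
locally uniformly in $\zeta$.
By Hurwitz's theorem both limits have only real zeros.
For $r\ge2$ this forces $\int v\Psi\,\dd y=0$.
As $v$ is arbitrary and $\Psi$ is continuous, $\Psi(y)=0$ for all $y>0$.

Replace $|y-x_i|$ by $y-x_i$ in the definition of $\Psi$.
This changes $\Psi(y)$ by $o(1)$ as $y\to+\infty$, because $w$ has Gaussian tails.
The result is a polynomial in $y$ that tends to zero, so it vanishes identically.
Its coefficients give
\[
 \sum_{m=0}^{d-1}z_0^m\int_{O_m}e_k(x)|\Delta(x)|\prod_{i=1}^{d-1}\bigl(|x_i|\phi(x_i+c)\bigr)\,\dd x=0
 \qquad(0\le k\le d-1).
\]
This says that $\sum_mz_0^mu^{[m]}(c)=0$ for the family of Section \ref{subsec:family} in dimension $d-1$, with $\beta=1$, $a=2$ and $\sigma=0$.
By Theorem \ref{thm:system}(i), those vectors are linearly independent at every $c$.
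This is a contradiction.
\qed

\end{document}
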